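# Optimal Weighting in Ensemble Clustering: From Geometry to Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted ensemble clustering assumes that a weighted average of $m$ base clusterings can be closer to the infinite ensemble than their plain average. The bias–diversity decomposition of Zhang et al. (2025) expresses this distance, but does not say how small weights can make it. We answer this question for base clusterings of $k$-means type, which split points in $\mathbb R^d$, $d\ge2$, into at most $k$ convex clusters subject to a size and locality condition. Uniform weights give squared error of order $k/m$. We prove that for $m\ge2k$ the best weights give

$$\Big(\frac km\log\frac mk\Big)^{1+1/d},$$

for any number and arrangement of the points. The exponent does not depend on $k$, and weights within a factor of two of uniform attain the rate. For $k\ge6$ the rate is exact in the worst case, including the logarithm, even against arbitrary real weights. For $m\le k$, weighting gains only a constant factor in the worst case. For fixed $k$, the optimal excess risk of the spectral embedding has order $m^{-1-1/d}$, and selecting the base clusterings cannot improve it. These gains require information from outside the pool. A larger reference pool supplies it, which gives a method for compressing ensembles.

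## 1. Introduction

Ensemble clustering merges several partitions of a data set into one (Strehl & Ghosh, 2002). A standard method runs $k$-means many times and averages the results in a co-association (CA) matrix (Fred & Jain, 2005). Many refinements give the runs unequal weights (Zhang, 2022) or keep only some of them (Fern & Lin, 2008).

Zhang et al. (2025) gave weighting a precise target. They treat base clusterings as independent random objects and regard the expectation $\mathbf K^*$ of their normalized similarity matrices as the ideal consensus. They then bound the loss of a weighted CA matrix $\mathbf K^{\mathbf w}$ by a multiple of $\|\mathbf K^{\mathbf w}-\mathbf K^*\|_{\mathrm F}$, whose square is a bias term minus a diversity term. This raises a question that, to our knowledge, has not been studied: *how small can weights make bias minus diversity?*

For arbitrary partitions, weights cannot improve the rate of the plain average. The clusters of $k$-means, however, are convex. A Voronoi partition has $kd$ parameters, which suggests a gain of only $m^{-1/(kd)}$ in squared error. We show that the exponent of the gain is $1/d$, and that the gain begins when $m$ exceeds $k$. Our contributions are as follows.

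- We determine the worst-case error of the optimally weighted CA matrix up to constants, jointly in $m$ and $k\ge6$, and also for $k=2$.
- For fixed $k$ we determine the optimal excess risk of the weighted spectral embedding. Reweighting a random pool achieves the same worst-case order as choosing the pool freely.
- We show that convexity, the size condition and outside information are each needed. We give a quadratic program that, for fixed $k$, attains the error guarantee of $M$ base clusterings with $\mathcal O(M^{d/(d+1)}\log M)$ of them.

The closest earlier results concern geometric discrepancy and kernel quadrature. They are discussed in Appendix C.

## 2. Preliminaries

### 2.1. Notations and General Assumptions

The data are $n$ distinct points of $\mathbb R^d$, with $d\ge2$. They are fixed and otherwise arbitrary. A clustering is *convex* if its clusters have pairwise disjoint convex hulls. This includes every Voronoi partition, that is, every nearest-centre assignment with ties resolved by a fixed order of the centres.

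A *base clusterer* is a probability distribution on clusterings, which may depend on the data in any way. The pool $\pi^{(1)},\dots,\pi^{(m)}$ is an i.i.d. sample from it.

**Definition 2.1.** A base clusterer is *$(k,L)$-regular* if there are at most $Lk$ subsets of the data, called *windows*, with each point in at most $L$ windows, such that every clustering in its support satisfies the following:

1. It is convex and has at most $k$ clusters.
2. Each window meets at most $L$ of its clusters.
3. Each cluster $A$ lies in a window $U$ with $|U|\le L|A|$.

Two cases motivate the definition. First, if the clusterings are convex and all clusters have at least $n/L$ points, the whole data set serves as the only window. So for fixed $k$ it suffices that no cluster is tiny.

Second, $L$ can stay bounded as $k$ grows. Suppose the data form a regular grid in $[0,1]^d$, $k\le n$, and the clusterings are convex, with clusters of diameter at most $Bk^{-1/d}$ and size at least $n/(Bk)$. Then overlapping cubes of side $2Bk^{-1/d}$ serve as windows, and $L$ depends only on $B$ and $d$.

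Throughout, $c,C>0$ are constants that depend only on $d$ and $L$, and $\asymp$ means equality up to such constants.

### 2.2. Weighted Co-Association Matrix

For a cluster $A$ put $u_A=\mathbf 1_A/\sqrt{|A|}$. The degree-normalized similarity matrix of $\pi^{(t)}$ is the orthogonal projection $\mathbf K^{(t)}=\sum_{A\in\pi^{(t)}}u_Au_A^\top$. Define

$$\mathbf K^*=\mathbb E\,\mathbf K^{(t)},\qquad \mathbf K^{\mathbf w}=\sum_{t=1}^m w_t\mathbf K^{(t)},\qquad \mathcal E(\mathbf w)=\|\mathbf K^{\mathbf w}-\mathbf K^*\|_{\mathrm F}^2 .$$

The decomposition of Zhang et al. (2025) reads

$$m\,\mathcal E(\mathbf w)=\underbrace{\sum_t\|mw_t\mathbf K^{(t)}-\mathbf K^*\|_{\mathrm F}^2}_{\text{Bias}}-\underbrace{\sum_t\|mw_t\mathbf K^{(t)}-\mathbf K^{\mathbf w}\|_{\mathrm F}^2}_{\text{Diversity}} .$$

For uniform weights, independence gives

$$\mathbb E\,\mathcal E(\mathbf 1/m)=\frac1m\operatorname{tr}\big(\mathbf K^*-\mathbf K^{*2}\big)\le\frac km. \tag{1}$$

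Let $\mathbf Z^*,\mathbf Z^{\mathbf w}\in\mathbb R^{n\times q}$ hold orthonormal leading eigenvectors of $\mathbf K^*$ and $\mathbf K^{\mathbf w}$. On the fixed data, the excess risk of the weighted embedding is

$$\mathcal R(\mathbf w)=\operatorname{tr}(\mathbf Z^{*\top}\mathbf K^*\mathbf Z^*)-\operatorname{tr}(\mathbf Z^{\mathbf w\top}\mathbf K^*\mathbf Z^{\mathbf w}).$$

We do not divide by $n$, since the eigenvalues of $\mathbf K^*$ already lie in $[0,1]$. The eigengap is $\delta=\lambda_q(\mathbf K^*)-\lambda_{q+1}(\mathbf K^*)$.

## 3. Performance of Optimal Weights

Let $\mathcal W_m$ be the set of probability vectors whose entries all lie in $[\frac1{2m},\frac2m]$. Define

$$\phi(u)=\frac{\log^{1+1/d}(e+u)}{(1+u)^{1/d}},\qquad \psi(u)=\frac{\phi(u)}u .$$

Then $\psi(u)\asymp1/u$ for $u\le2$, and $\psi(u)\asymp(\log u/u)^{1+1/d}$ for $u\ge2$.

**Key problems:**

- *Approximation error:* how small is $\min_{\mathbf w}\mathcal E(\mathbf w)$?
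- *Excess risk:* how much of the improvement reaches the spectral embedding?
- *Selection:* can a chosen pool do better than a reweighted random one?

**Theorem 3.1.** *For every $(k,L)$-regular base clusterer and every $m\ge1$,*

$$\mathbb E\min_{\mathbf w\in\mathcal W_m}\mathcal E(\mathbf w)\le C\,\psi(m/k).$$

*If $k=2$, the bound improves to $Cm^{-1-1/d}$.*

*Proof.* See Appendix A.1.

**Theorem 3.2.** *For every $k\ge6$ and $m\ge1$, there are a data set in $\mathbb R^d$ and a $(k,8)$-regular base clusterer, producing only Voronoi partitions, such that*

$$\mathbb E\min_{\mathbf w\in\mathbb R^m}\mathcal E(\mathbf w)\ge c\,\psi(m/k).$$

*Proof.* See Appendix A.2.

**Remark.** For $k\ge6$ and $L\ge8$, the worst-case error is therefore of order $\psi(m/k)$. Sparse or negative weights improve on $\mathcal W_m$ by at most a constant factor in the worst case.

Comparison with (1) shows that weighting improves the worst-case order exactly when $m/k\to\infty$. For example, the ensemble size $m=\sqrt n$ recommended by Zhang et al. (2025), combined with the common choice $k\approx\sqrt n$, leaves room for only a constant worst-case gain.

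**Theorem 3.3.** *Let the base clusterer be $(k,L)$-regular with eigengap $\delta>0$, and let $0<\eta<1$. If $\psi(m/k)\le c\,\eta\delta^2$, then with probability at least $1-\eta$ some $\mathbf w\in\mathcal W_m$ satisfies*

$$\mathcal R(\mathbf w)\le\frac{Cq}{\eta\,\delta\,m}\Big(\frac{qk}{m}\Big)^{1/d}.$$

*Proof.* See Appendix A.1.

**Theorem 3.4.** *Let $q=2$. For every $m\ge1$, there are a data set in $\mathbb R^d$ and a $(2,3)$-regular base clusterer, producing only Voronoi partitions and with $\delta\ge1/2$, for which the following holds. For any $m$ clusterings from its support, however they are chosen,*

$$\mathcal E(\mathbf w)\ge c\,m^{-1-1/d}\quad\text{for all }\mathbf w\in\mathbb R^m,$$

*and $\mathcal R(\mathbf w)\ge c\,m^{-1-1/d}$ for all probability vectors $\mathbf w$.*

*Proof.* See Appendix A.3.

**Remark.** For fixed $k,q,\delta$ and $\eta$, Theorem 3.3 gives excess risk $\mathcal O(m^{-1-1/d})$. By Theorem 3.4, no rule for selecting diverse base clusterings can improve this in general.

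Theorem 3.4 also shows that the case $k=2$ of Theorem 3.1 is sharp. The logarithm in Theorem 3.2 comes from clusters with two separately moving faces. It affects the CA matrix, but not the optimal rate for the embedding.

## 4. Key Factors in Weighting

The gain in Section 3 uses convexity, a bound on cluster sizes, and weights that depend on $\mathbf K^*$. None of the three can be omitted.

**Proposition 4.1.** *Let $k=2$ and $m\ge1$.*

1. *There is a base clusterer with clusters of equal size, not necessarily convex, such that $\mathcal E(\mathbf w)\ge1/(8m)$ for every pool and every $\mathbf w\in\mathbb R^m$.*
2. *The same holds for a base clusterer with convex clusters of unrestricted size in the plane.*
3. *For every estimator $\hat{\mathbf K}$ computed from the data and the pool, some $(2,2)$-regular base clusterer in the plane has $\mathbb E\|\hat{\mathbf K}-\mathbf K^*\|_{\mathrm F}^2\ge1/(9m)$.*

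*Proof.* See Appendix B.6.

**Remark.** Part 3 covers every method that replaces $\mathbf K^*$ by a surrogate built from the same pool, such as a matrix of high-confidence entries. Such a method may be useful for other reasons, but it cannot attain the rate of Theorem 3.1 for all regular base clusterers.

## 5. Instantiation of Theorem 3.1

Outside information is available when a large ensemble has been computed and only a small one is to be kept. Let $\bar{\mathbf K}_M$ be the plain average of $M\ge m$ i.i.d. base clusterings. Keep the first $m$ and solve

$$\hat{\mathbf w}\in\arg\min_{\mathbf w\in\mathcal W_m}\|\mathbf K^{\mathbf w}-\bar{\mathbf K}_M\|_{\mathrm F}^2 .$$

This is a convex quadratic program in $m$ variables. It needs only contingency tables, because

$$\operatorname{tr}(\mathbf K^{(s)}\mathbf K^{(t)})=\sum_{A\in\pi^{(s)},\,A'\in\pi^{(t)}}\frac{|A\cap A'|^2}{|A|\,|A'|}. \tag{2}$$

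It does not use the features, the windows, $d$ or $L$.

**Corollary 5.1.** *For a $(k,L)$-regular base clusterer, $\mathbb E\,\mathcal E(\hat{\mathbf w})\le C\psi(m/k)+2k/M$.*

*Proof.* Projection onto the convex set $\{\mathbf K^{\mathbf w}:\mathbf w\in\mathcal W_m\}$ is 1-Lipschitz. Hence

$$\mathcal E(\hat{\mathbf w})^{1/2}\le\min_{\mathbf w\in\mathcal W_m}\mathcal E(\mathbf w)^{1/2}+\|\bar{\mathbf K}_M-\mathbf K^*\|_{\mathrm F}.$$

Square this and apply Theorem 3.1 and (1). ∎

For fixed $k$, the error $\mathcal O(1/M)$ is thus reached with $m=\mathcal O(M^{d/(d+1)}\log M)$.

## 6. Conclusion and Discussion

We have determined how far weights can reduce bias minus diversity for regular convex base clusterings. The worst-case answer depends on $m$ and $k$ only through $m/k$, and its exponent is set by the dimension of the data.

Several limitations remain. For $k\in\{3,4,5\}$, our bounds on $\mathcal E$ differ by a factor $\log^{1+1/d}m$, and we do not treat $d=1$. The partitions in our lower bounds are Voronoi partitions but need not be fixed points of Lloyd's algorithm, so a particular algorithm on particular data may admit a faster rate. Finally, the guaranteed gain is small when $d$ is large, and we have not optimized the constants.

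## References

Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. Low-rank thinning. *ICML*, 2025.

Dũng, D., Temlyakov, V., and Ullrich, T. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

Fern, X. Z. and Lin, W. Cluster ensemble selection. *Statistical Analysis and Data Mining*, 1, 2008.

Fred, A. and Jain, A. K. Combining multiple clusterings using evidence accumulation. *IEEE TPAMI*, 27, 2005.

Hayakawa, S. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44, 2015.

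Makovoz, Y. Random approximants and neural networks. *J. Approx. Theory*, 85, 1996.

Matoušek, J. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

Matoušek, J. *Geometric Discrepancy*. Springer, 1999.

Matoušek, J. On the discrepancy for Cartesian products. *J. London Math. Soc.*, 61, 2000.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

Neumayer, S., Schäfer, M., and Ullrich, T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

Siegel, J. W. and Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24, 2024.

Strehl, A. and Ghosh, J. Cluster ensembles: a knowledge reuse framework for combining multiple partitions. *JMLR*, 3, 2002.

Zhang, M. Weighted clustering ensemble: a review. *Pattern Recognition*, 124, 2022.

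Zhang, X., Qiu, H., Liang, W., Liu, H., Hou, J., and Jia, Y. Generalization performance of ensemble clustering: from theory to algorithm. *ICML*, 2025. arXiv:2506.02053.

# Appendix

## A. Overview of the Appendix

Appendix A deduces the theorems from five lemmas. Appendix B proves the lemmas and Proposition 4.1. Appendix C discusses related work.

### A.1. Proofs of Theorems 3.1 and 3.3

Call $\varepsilon:(0,\infty)\to(0,\infty)$ a *width profile* of a random vector $\xi$ if both conditions below hold:

- For every $D>0$, some linear subspace of dimension at most $D$ is within squared distance $\varepsilon(D)$ of every value of $\xi$.
- $\varepsilon(\theta D)\le\theta^{-1/2}\varepsilon(D)$ for $0<\theta\le1$.

In that case $4\varepsilon$ is a width profile of $\xi-\mathbb E\xi$.

**Lemma A.1.** *Let $\mathbf K$ be the random matrix of a $(k,L)$-regular base clusterer. In the Frobenius norm:*

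1. *$\mathbf K$ has width profile $\varepsilon_1(D)=Ck\,\phi(D/k)$.*
2. *$\mathbf K\mathbf Z^*$ has width profile $\varepsilon_2(D)=Cq\,(1+D/(qk))^{-1/d}$.*
3. *If $k=2$, then $\mathbf K$ has width profile $C(1+D)^{-1/d}$.*

**Lemma A.2.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. centred vectors in a Euclidean space, with finite support and width profile $\varepsilon$. Then*

$$\mathbb E\min_{\mathbf w\in\mathcal W_m}\Big\|\sum_tw_t\xi_t\Big\|^2\le\frac{C\,\varepsilon(m)}m .$$

Theorem 3.1 follows by taking $\xi_t=\mathbf K^{(t)}-\mathbf K^*$. ∎

For Theorem 3.3, take

$$\xi_t=\Big(\frac{\mathbf K^{(t)}-\mathbf K^*}{\sqrt{\varepsilon_1(m)}},\ \frac{(\mathbf K^{(t)}-\mathbf K^*)\mathbf Z^*}{\sqrt{\varepsilon_2(m)}}\Big).$$

This vector has width profile $4\sum_{i=1}^2\varepsilon_i(D/2)/\varepsilon_i(m)$, whose value at $m$ is at most $8\sqrt2$. Lemma A.2 gives one choice of weights for which $\mathbf E=\mathbf K^{\mathbf w}-\mathbf K^*$ satisfies

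$$\mathbb E\|\mathbf E\|_{\mathrm F}^2\le C\psi(m/k),\qquad \mathbb E\|\mathbf E\mathbf Z^*\|_{\mathrm F}^2\le\frac{Cq}m\Big(\frac{qk}m\Big)^{1/d}. \tag{3}$$

Let $P$ and $\hat P$ project onto the column spaces of $\mathbf Z^*$ and $\mathbf Z^{\mathbf w}$. Put $P^\perp=I-P$ and $\Delta=\|\hat P-P\|_{\mathrm F}$. In an eigenbasis of $\mathbf K^*$,

$$\sum_{i\le q}(1-\hat P_{ii})=\sum_{i>q}\hat P_{ii}=\frac{\Delta^2}2,\qquad\text{so}\qquad \mathcal R(\mathbf w)\ge\frac{\delta\Delta^2}2. \tag{4}$$

Optimality of $\hat P$ for $\mathbf K^{\mathbf w}$ gives $\mathcal R(\mathbf w)\le\operatorname{tr}\mathbf E(\hat P-P)$. Write

$$\hat P-P=(\hat P-P)P+P(\hat P-P)P^\perp+P^\perp\hat PP^\perp .$$

The last term is positive semi-definite with trace $\Delta^2/2$. Therefore

$$\mathcal R(\mathbf w)\le2\|\mathbf E\mathbf Z^*\|_{\mathrm F}\,\Delta+\tfrac12\|\mathbf E\|_{\mathrm F}\,\Delta^2 .$$

If $\|\mathbf E\|_{\mathrm F}\le\delta/2$, this and (4) give $\mathcal R(\mathbf w)\le32\|\mathbf E\mathbf Z^*\|_{\mathrm F}^2/\delta$. Apply Markov's inequality to both parts of (3), each with failure probability $\eta/2$. ∎

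### A.2. Proof of Theorem 3.2

We construct a linear functional of small norm that equals $1$ on each $\mathbf K^{(t)}$ and $0$ on $\mathbf K^*$.

**Lemma A.3.** *Let $Y,Y'$ be i.i.d. vectors in a real separable Hilbert space. Suppose that $\mathbb E\langle f,Y\rangle^2\le\sigma\|f\|^2$ for all $f$, and that $\mathbb E\operatorname{dist}(Y,F)^{-2}\le\kappa$ for every subspace $F$ of dimension less than $m$. Let $\xi_1,\dots,\xi_m$ be independent copies of $(Y,Y')$. Then they are almost surely linearly independent, and there is a random $f$ with $\langle f,\xi_t\rangle=1$ for all $t$ and*

$$\mathbb E\|f\|^2\le3\kappa m\,e^{3\kappa\sigma m}.$$

We first work with a continuum of data. A partition of $\Omega\subset\mathbb R^d$ has projection kernel $K=\sum_A\mathbf 1_A\otimes\mathbf 1_A/\operatorname{vol}(A)$ in $L^2(\Omega^2)$.

**Lemma A.4.** *For each $p\ge1$ there are a union $\Omega$ of $2p$ disjoint translates of $[0,1]^{d-1}\times[-4,4]$ and a random Voronoi partition of $\Omega$ with the following properties.*

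1. *There are three cells in each box, and each contains the interior of one of the eight unit cubes of that box.*
2. *For every positive integer $R$ with $pR^d\log(1+R)\ge m$, there is a linear map $T$ on $L^2(\Omega^2)$, with $\|T\|\le C$, such that $TK=(Y,Y')$ is centred and satisfies the hypotheses of Lemma A.3 with*

$$\sigma=CR^{-d-1},\qquad\kappa=\frac{CR}{p\log(1+R)} .$$

Take $p=\lfloor k/6\rfloor$ and the least admissible $R$. Then $\kappa\sigma m\le C$ and $R^d\log(1+R)\asymp1+m/k$. It follows that $\log(1+R)/R\asymp\phi(m/k)$. By Lemma A.3 and Markov's inequality, with probability at least $1/2$ there is $f$ such that

$$\langle f,TK^{(t)}\rangle=1\quad(t\le m),\qquad\|f\|^2\le C/\psi(m/k).$$

Let $\mathbf w\in\mathbb R^m$ and $\omega=\sum_tw_t$. Since $TK^*=0$, we have $\omega=\langle f,T(K^{\mathbf w}-K^*)\rangle$. If $\omega\ge1/2$, this gives $\mathcal E(\mathbf w)\ge c\psi(m/k)$.

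Suppose instead that $\omega<1/2$. The $2p$ box indicators are fixed by every $K^{(t)}$ and by $K^*$. Hence $\mathcal E(\mathbf w)\ge2p(1-\omega)^2\ge p/2\ge c\psi(m/k)$, since $\phi$ is bounded. This proves the bound in the continuum.

Now divide each box into cubes of side $1/N$, and take their centres as the data. With the boxes as windows, the induced base clusterer is $(k,8)$-regular.

As $N\to\infty$, the inner products (2) converge to those of the kernels, and they are bounded by $k$. By dominated convergence, the Gram matrix of $\mathbf K^{(1)},\dots,\mathbf K^{(m)},\mathbf K^*$ converges to that of the corresponding kernels. The kernels $K^{(1)},\dots,K^{(m)}$ are almost surely linearly independent by Lemma A.3. So the distance from $\mathbf K^*$ to the span of the pool converges almost surely to its continuum value. Fatou's lemma gives the theorem for large $N$. ∎

### A.3. Proof of Theorem 3.4

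**Lemma A.5.** *Let $N\ge2$ and $M=N^d-1$. The box $\Omega=[0,1]^{d-1}\times[-18,22]$, with last coordinate $h$, has subsets $A_1,\dots,A_M$ cut out by half-spaces such that $\{h<1\}\subset A_i\subset\{h<3\}$ and, for all real $\alpha_0,\dots,\alpha_M$,*

$$\Big\|\alpha_0+\sum_{i=1}^M\alpha_i\mathbf 1_{A_i}\Big\|_{L^2(\Omega)}^2\ge\frac cN\sum_{i=0}^M\alpha_i^2 . \tag{5}$$

Take $N=\lceil(2m+1)^{1/d}\rceil$, so that $2m\le M\le Cm$. Let the data be the centres of a fine cubic grid in $\Omega$, and use the norm $\|f\|_n^2=\frac1n\sum_xf(x)^2$. The Gram matrix of the finitely many indicators converges as the grid is refined. So (5) holds in this norm, with a smaller $c$, once the grid is fine enough.

The base clusterer returns $\{A_i,A_i^c\}$ with $i$ uniform. The fraction $p_i$ of points in $A_i$ lies in $[\frac{19}{40},\frac{21}{40}]$, so it is $(2,3)$-regular.

Put $v_i=(\mathbf 1_{A_i}-p_i)/\sqrt{p_i(1-p_i)}$. These are unit vectors with

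$$\langle v_i,v_j\rangle_n\ge4\Big(\frac{19}{40}-\frac{21^2}{40^2}\Big)>\frac34 .$$

The matrix $\mathbf K^*$ fixes the constants. Its other nonzero eigenvalues are those of $G=(\langle v_i,v_j\rangle_n/M)_{i,j}$. Since $G$ has trace $1$ and row sums at least $3/4$, its top eigenvalue $\lambda$ lies in $[3/4,1]$ and the others are at most $1/4$. Thus $\delta\ge1/2$.

Let $\gamma>0$ be the Perron vector of $G$, scaled so that $z=\sum_i\gamma_iv_i$ has norm $1$. Then $\mathbf K^*z=\lambda z$ and $\sum_j\gamma_j\ge1$, so $\gamma_i=(G\gamma)_i/\lambda\ge3/(4M)$.

Let $F$ be the span of the cluster indicators of any $m$ of the clusterings. Subtracting an element of $F$ from $z$ leaves the coefficients of at least $M/2$ indicators $\mathbf 1_{A_i}$ unchanged. By (5),

$$\operatorname{dist}(z,F)^2\ge\frac c{NM}\ge c\,m^{-1-1/d}.$$

Since $\mathbf K^{\mathbf w}z\in F$, we get $\mathcal E(\mathbf w)\ge\lambda^2\operatorname{dist}(z,F)^2$.

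For a probability vector $\mathbf w$, the matrix $\mathbf K^{\mathbf w}$ is positive semi-definite of rank at least two. Its two leading eigenvectors therefore lie in $F$. Hence $\Delta\ge\operatorname{dist}(z,F)$, and (4) gives the bound on $\mathcal R(\mathbf w)$. ∎

## B. Detailed Proofs

### B.1. Proof of Lemma A.1

We use the following result of Matoušek (1992).

**Partition theorem.** *Let $U\subset\mathbb R^d$ be finite and let $2\le s<|U|$ be an integer. Then $U$ can be partitioned into groups of size between $s$ and $2s$ so that every hyperplane splits at most $C_d(|U|/s)^{1-1/d}$ groups.*

Here a group is *split* if it has points strictly on both sides of the hyperplane.

Fix a window $U$ and $i\ge0$, and take $s=\lceil|U|/2^i\rceil$. We obtain at most $2^i$ groups, and those split by any one hyperplane contain at most $C2^{-i/d}|U|$ points in total. If $s=1$ we use singletons, and if $i=0$ we use one group. Let $E_i$ be the projection on $\mathbb R^U$ that averages over these groups.

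Assign each cluster $A$ to a window $U\supset A$ with $|U|\le L|A|$. Fewer than $L$ other clusters meet $U$, and each is strictly separated from $A$ by a hyperplane. Any group on which $\mathbf 1_A$ is not constant is split by one of these hyperplanes. Hence

$$\|u_A-E_iu_A\|^2\le L\cdot C2^{-i/d}\,|U|/|A|\le C2^{-i/d}. \tag{6}$$

Within one clustering, each point lies in the assigned window of at most $L^2$ clusters. So if vectors $r_A$ are supported on the assigned windows, or matrices $r_A$ on their Cartesian squares, Cauchy–Schwarz gives

$$\Big\|\sum_Ar_A\Big\|^2\le L^2\sum_A\|r_A\|^2 . \tag{7}$$

*Part 1.* In each window, let $Q_i$ project onto the sum of the ranges of $E_0,\dots,E_i$. Put $Q_{-1}=0$ and $H_i=Q_i-Q_{i-1}$. The $H_i$ are mutually orthogonal projections that sum to the identity, and $\operatorname{rank}H_i\le2^i$. By (6), $\|H_iu_A\|^2\le C2^{-i/d}$.

Consider the orthogonal expansion

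$$u_Au_A^\top=\sum_{i,j\ge0}(H_iu_A)(H_ju_A)^\top .$$

The terms with $i+j\le J$ lie in a space of dimension at most $2(J+1)2^J$ that depends only on the window. The remaining terms have total squared norm at most

$$C\sum_{s>J}(s+1)2^{-s/d}\le C(J+1)2^{-J/d}.$$

Add these spaces over all windows and use (7). The result has dimension at most $D_J=2Lk(J+1)2^J$, and it is within squared distance $Ck(J+1)2^{-J/d}$ of every value of $\mathbf K$.

If $D\ge D_0$, take the largest $J$ with $D_J\le D$. Then $(J+1)2^J\asymp D/k$, so $(J+1)2^{-J/d}\asymp\phi(D/k)$. If $D<D_0$, use the zero subspace and $\|\mathbf K\|_{\mathrm F}^2\le k$.

*Part 2.* For a unit vector $z$, we have $\mathbf Kz=\sum_A\langle u_A,z\rangle u_A$ with $\sum_A\langle u_A,z\rangle^2\le1$. By (6) and (7), $\mathbf Kz$ is within squared distance $C2^{-i/d}$ of the sum over all windows of the ranges of $E_i$. This space has dimension at most $Lk2^i$.

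Apply this to the $q$ columns of $\mathbf Z^*$, with the largest $i$ such that $qLk2^i\le D$. If there is no such $i$, use the zero subspace.

*Part 3.* We use Haussler's packing lemma (Matoušek, 1999, Section 5.3). For half-spaces it states that a family of half-space cuts of a finite set $U\subset\mathbb R^d$, with pairwise symmetric differences larger than $\gamma|U|$, has at most $C_d\gamma^{-d}$ members, for $0<\gamma\le1$.

When $k=2$, every cluster is a half-space cut. In each window choose a maximal such family among the clusters assigned to it. Every cluster $A$ then has a representative $A'$ with

$$\|u_Au_A^\top-u_{A'}u_{A'}^\top\|_{\mathrm F}^2\le4\|u_A-u_{A'}\|^2\le16\,|A\triangle A'|/|A|\le16L\gamma .$$

The matrices of the representatives span at most $C\gamma^{-d}$ dimensions. Choose $\gamma\asymp D^{-1/d}$, or use the zero subspace when $D\le C$.

Finally, all three profiles satisfy the scaling condition, because $1+\theta u\ge\theta(1+u)$ and $d\ge2$. ∎

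### B.2. Proof of Lemma A.2

Let $X$ be the linear map with $Xe_t=\xi_t$, and put

$$\Gamma=\min_{v\in[2/3,4/3]^m}\|Xv\| .$$

Dividing a minimizer by the sum of its entries gives $\mathbf w\in\mathcal W_m$ with $\|X\mathbf w\|\le3\Gamma/(2m)$. It therefore suffices to show that $\mathbb E\Gamma^2\le Cm\,\varepsilon(m)$.

**Step 1: reduction to a Gaussian vector.** Write $f_t=\langle f,\xi_t\rangle$. The minimax theorem gives

$$\tfrac12\Gamma^2=\sup_f\Big[\sum_t\big(f_t-\tfrac13|f_t|\big)-\tfrac12\|f\|^2\Big].$$

Let $\varphi(y)=y-|y|/6$, and define $f_t'$ from an independent copy of the sample. Since that copy is centred,

$$f_t-\tfrac13|f_t|=\mathbb E'\big[\varphi(f_t)-\varphi(f_t')-\tfrac16|f_t|-\tfrac16|f_t'|\big].$$

Move $\mathbb E'$ outside the supremum, exchange $\xi_t$ with $\xi_t'$ according to independent uniform signs $\epsilon_t$, and split the supremum in two. This yields

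$$\tfrac12\mathbb E\Gamma^2\le2\,\mathbb E\sup_f\Big[\sum_t\big(\epsilon_t\varphi(f_t)-\tfrac16|f_t|\big)-\tfrac14\|f\|^2\Big].$$

The contraction inequality (Meir & Zhang, 2003) states that, for a $\lambda$-Lipschitz $\varphi$ and any function $b$ that does not depend on the signs,

$$\mathbb E_\epsilon\sup_f\Big[b(f)+\sum_t\epsilon_t\varphi(f_t)\Big]\le\mathbb E_\epsilon\sup_f\Big[b(f)+\lambda\sum_t\epsilon_tf_t\Big].$$

We apply it with $\lambda=\sqrt{8/\pi}>7/6$. For a standard Gaussian vector $g$ with signs $\epsilon$, we have $\lambda\epsilon_t=2\,\mathbb E[g_t\mid\epsilon]$. By Jensen's inequality and the minimax theorem,

$$\mathbb E\Gamma^2\le4\,\mathbb E\sup_f\Big[\sum_t\big(2g_tf_t-\tfrac16|f_t|\big)-\tfrac14\|f\|^2\Big]=16\,\mathbb E\min_{\|y\|_\infty\le1/12}\|X(g-y)\|^2 . \tag{8}$$

**Step 2: construction of $y$.** Fix the sample. For $\ell\ge0$ put

$$\tau_\ell=\frac1{12(\ell+1)(\ell+2)},\qquad D_\ell=\tau_\ell^2\,2^{-\ell-1}m .$$

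Then $\sum_\ell\tau_\ell=1/12$. Let $V_\ell$ be the subspace given by the width profile at $D_\ell$. For $I\subset\{1,\dots,m\}$, let $J_I$ be the coordinate projection, and let $\Pi_{\ell,I}$ be the orthogonal projection onto $J_IX^\top V_\ell$. Its rank is at most $D_\ell$.

Run a standard Brownian motion $(B_s)_{0\le s\le1}$ in $\mathbb R^m$, and put $g=B_1$. Each index has a *level*, initially $0$. Let $I_\ell(s)$ be the set of indices at level $\ell$ at time $s$. Define

$$dy^{(\ell)}=\Pi_{\ell,I_\ell(s)}\,dB_s,\qquad y^{(\ell)}(0)=0,$$

and move index $t$ from level $\ell$ to level $\ell+1$ when $|y_t^{(\ell)}|$ reaches $\tau_\ell$.

Nothing moves at a level with $D_\ell<1$. So there are boundedly many level changes, and the coefficients are constant between them. The process is therefore well defined.

The coordinate $y_t^{(\ell)}$ changes only while $t$ is at level $\ell$. Hence $y=\sum_\ell y^{(\ell)}(1)$ satisfies $\|y\|_\infty\le1/12$.

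Let $N_\ell$ count the indices that ever reach level $\ell$. By the Itô isometry,

$$\tau_\ell^2\,\mathbb EN_{\ell+1}\le\mathbb E\|y^{(\ell)}(1)\|^2\le D_\ell .$$

Together with $N_0=m$, this gives $\mathbb EN_\ell\le2^{-\ell}m$ for all $\ell$.

**Step 3: the residual.** At each time, the maps $S_\ell=J_{I_\ell}-\Pi_{\ell,I_\ell}$ are mutually orthogonal projections, and

$$X(g-y)=\int_0^1\sum_\ell XS_\ell\,dB_s .$$

Since $S_\ell X^\top$ vanishes on $V_\ell$, the range of $XS_\ell$ is orthogonal to $V_\ell$. Therefore

$$\|XS_\ell\|_{\mathrm F}^2\le\sum_{t\in I_\ell}\operatorname{dist}(\xi_t,V_\ell)^2\le N_\ell\,\varepsilon(D_\ell).$$

The Itô isometry and the scaling condition now give

$$\mathbb E\|X(g-y)\|^2\le m\sum_\ell2^{-\ell}\varepsilon(D_\ell)\le m\,\varepsilon(m)\sum_\ell\frac{\sqrt2\;2^{-\ell/2}}{\tau_\ell}\le Cm\,\varepsilon(m).$$

Combining this with (8) proves the lemma. ∎

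### B.3. Proof of Lemma A.3

Write $\xi_t=(Y_t,Y_t')$. Let $\rho_t$ be the distance from $Y_t$ to the span of $Y_1,\dots,Y_{t-1}$, and define $\rho_t'$ in the same way. Let $r_t$ be the component of $\xi_t$ orthogonal to $\xi_1,\dots,\xi_{t-1}$. Then $\|r_t\|\ge\max(\rho_t,\rho_t')>0$ almost surely, which gives linear independence.

Put $f_0=0$ and

$$f_t=f_{t-1}+\frac{1-\langle f_{t-1},\xi_t\rangle}{\|r_t\|^2}\,r_t .$$

Then $\langle f_t,\xi_s\rangle=1$ for $s\le t$, and $r_t\perp f_{t-1}$. Writing $f_{t-1}=(g,g')$, we obtain

$$\|f_t\|^2-\|f_{t-1}\|^2\le\frac3{\rho_t^2}+\frac{3\langle g,Y_t\rangle^2}{\rho_t'^2}+\frac{3\langle g',Y_t'\rangle^2}{\rho_t^2}.$$

Given the past, each numerator is independent of its denominator. Hence

$$\mathbb E\|f_t\|^2\le(1+3\kappa\sigma)\,\mathbb E\|f_{t-1}\|^2+3\kappa .$$

Iterate this bound and take $f=f_m$. ∎

### B.4. Proof of Lemma A.4

**The partition.** Write the points of one box as $(y,h)\in[0,1]^{d-1}\times[-4,4]$. For $a_i\in[0,1/d]^{d-1}$ and $b_i\in[0,1]$, put $c_i(y)=\langle a_i,y\rangle+b_i\in[0,2]$. The hyperplanes $h=1+c_1(y)$ and $h=-1-c_2(y)$ cut the box into three cells. These are the Voronoi cells of the origin and its mirror images in the two hyperplanes, and they have property 1.

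Let $A$ be the middle cell and $V\in[2,6]$ its volume. Draw $(a_1,b_1,a_2,b_2)$ with density proportional to $V$. Do this independently in $2p$ boxes, placed so far apart that the whole partition is the Voronoi partition of the $6p$ centres.

**The features.** Let $\chi(x)=e^{2\pi\mathrm ix}$. For a function $f$ on the box and integers $\nu\ge1$, define

$$(T_1f)_\nu(y)=2\pi\mathrm i\int_1^3f(y,h)\chi(\nu h)\,dh+\frac1\nu\int_0^1f(y,h)\,dh . \tag{9}$$

By Bessel's inequality and $\sum_\nu\nu^{-2}<\infty$, the map $T_1$ is bounded from $L^2$ to $\bigoplus_\nu L^2([0,1]^{d-1})$. Define $T_2$ by applying (9) to $f(y,-h)$. We regard complex Hilbert spaces as real ones.

Direct integration gives $(T_i\mathbf 1_A)_\nu=\chi(\nu c_i)/\nu$. Moreover, $T_1$ annihilates the indicator of the bottom cell, and $T_2$ annihilates that of the top cell. So $T_1\otimes T_2$ maps the kernel of the box to the vector $\Phi$ with components

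$$\Phi_{\nu_1\nu_2}(y,y')=\frac{\chi\big(\nu_1c_1(y)+\nu_2c_2(y')\big)}{V\nu_1\nu_2}.$$

The density cancels the factor $1/V$, and integration over $b_1$ then gives $\mathbb E\Phi=0$.

For a positive integer $r$, let $\Phi^r$ keep only the components with $\nu_1\nu_2\ge r$. For $\nu_1\le r$ we have $\sum_{\nu_2\ge r/\nu_1}\nu_2^{-2}\ge\nu_1/(2r)$. Hence

$$\|\Phi^r\|^2\ge\frac1{36}\sum_{\nu_1\le r}\frac1{2r\nu_1}\ge s(r):=\frac{\log(1+r)}{72\,r}. \tag{10}$$

Next let $f=(f_{\nu_1\nu_2})$, and let $\hat f_{\nu_1\nu_2}$ be the Fourier transform of $f_{\nu_1\nu_2}$ extended by zero to $\mathbb R^{2d-2}$. The density of the parameters is bounded. Integrating first over $(b_1,b_2)$ and then using Plancherel's theorem gives

$$\begin{aligned}\mathbb E\langle f,\Phi^r\rangle^2&\le C\sum_{\nu_1\nu_2\ge r}(\nu_1\nu_2)^{-2}\iint|\hat f_{\nu_1\nu_2}(\nu_1a_1,\nu_2a_2)|^2\,da_1\,da_2\\&\le C\sum_{\nu_1\nu_2\ge r}(\nu_1\nu_2)^{-d-1}\|f_{\nu_1\nu_2}\|^2\le Cr^{-d-1}\|f\|^2 .\end{aligned} \tag{11}$$

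Let $Y^r$ list the vectors $\Phi^r$ of the first $p$ boxes. These vectors are independent and centred, so (11) also holds for $Y^r$. By (10), $\|Y^r\|^2\ge p\,s(r)$.

Put $Y=Y^R$, and define $Y'$ in the same way from the other $p$ boxes. The map $T:K\mapsto(Y,Y')$ has norm at most $\|T_1\|\|T_2\|$, and (11) gives the stated $\sigma$.

**The inverse moment.** Let $\dim F<m$ and $r=2^jR$ with $j\ge0$. Let $F^r$ be the image of $F$ after deleting the components with $\nu_1\nu_2<r$. Then

$$\operatorname{dist}(Y,F)^2\ge\operatorname{dist}(Y^r,F^r)^2\ge p\,s(r)-\|P_{F^r}Y^r\|^2 .$$

By (11), $\mathbb E\|P_{F^r}Y^r\|^2\le Cmr^{-d-1}$. Also $s(r)\ge2^{-j}s(R)$. Markov's inequality and the condition on $R$ give

$$\mathbb P\big(\operatorname{dist}(Y,F)^2<2^{-j-1}p\,s(R)\big)\le\frac{Cm}{p\,r^d\log(1+r)}\le C2^{-jd}.$$

Since $d\ge2$, summing over $j$ yields

$$\mathbb E\operatorname{dist}(Y,F)^{-2}\le\frac1{p\,s(R)}\Big(2+C\sum_{j\ge0}2^{j+2-jd}\Big)\le\frac C{p\,s(R)} .$$

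This is the stated $\kappa$. ∎

### B.5. Proof of Lemma A.5

Let $a$ range over $\frac1{dN}\{0,\dots,N-1\}^{d-1}$ and $b$ over $\frac1N\{0,\dots,N-1\}$. For $(a,b)\ne(0,0)$, put

$$A_{a,b}=\{(y,h)\in\Omega:\ h<1+\langle a,y\rangle+b\}.$$

These are the $M$ sets. Put $A_{0,0}=\Omega$. For the bounded operator (9) and all $N^d$ indices, including $(0,0)$,

$$(T_1\mathbf 1_{A_{a,b}})_\nu(y)=\chi(\nu\langle a,y\rangle+\nu b)/\nu .$$

Fix $\nu$ with $dN\le\nu<(d+1)N$. The functions $y\mapsto\chi(\nu\langle a,y\rangle)$ are orthogonal on the cube $[0,dN/\nu]^{d-1}\subset[0,1]^{d-1}$, whose volume is at least $1/e$. So for $f=\sum_{a,b}\alpha_{a,b}\mathbf 1_{A_{a,b}}$,

$$\|T_1f\|^2\ge\frac1{e(d+1)^2N^2}\sum_{\nu=dN}^{(d+1)N-1}\sum_a\Big|\sum_b\alpha_{a,b}\chi(\nu b)\Big|^2=\frac{\sum_{a,b}\alpha_{a,b}^2}{e(d+1)^2N}.$$

The equality is Parseval's identity on $\mathbb Z/N\mathbb Z$. Since $T_1$ is bounded, (5) follows. ∎

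### B.6. Proof of Proposition 4.1

A clustering with two clusters has matrix $\mathbf 1\mathbf 1^\top/n+vv^\top$, where $v\perp\mathbf 1$ is a unit vector.

*Part 1.* Let $n$ be a power of two with $2m<n\le4m$. Choose uniformly among the $n-1$ splits given by the nonconstant rows of a Sylvester–Hadamard matrix. The matrices $v_iv_i^\top$ are orthonormal, and at least $n-1-m$ of them are missing from the pool. Hence

$$\mathcal E(\mathbf w)\ge\frac{n-1-m}{(n-1)^2}\ge\frac1{8m}.$$

*Part 2.* Place $n=2m+1$ points on a circle and split off one point uniformly at random. Then $\langle v_i,v_j\rangle=-1/(n-1)$ for $i\ne j$, so the Gram matrix of the $v_iv_i^\top$ is at least $\frac34I$. Hence

$$\mathcal E(\mathbf w)\ge\frac{3(m+1)}{4n^2}\ge\frac1{8m}.$$

*Part 3.* Split the four vertices of a square horizontally with probability $\theta$, and vertically otherwise. The two matrices are at squared distance $2$. Projecting $\hat{\mathbf K}$ onto the line through them gives an estimator $\hat\theta$ with $\|\hat{\mathbf K}-\mathbf K^*\|_{\mathrm F}^2\ge2(\hat\theta-\theta)^2$.

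Under the uniform prior, the Bayes risk for $\theta$ from $m$ Bernoulli trials is $1/(6(m+2))$. So for some $\theta$ the expected error is at least $1/(3(m+2))\ge1/(9m)$. ∎

## C. Related Work

**Ensemble clustering.** Zhang et al. (2025) state convergence bounds for uniform weights and introduce the objective $\mathcal E$ for general weights, without a rate for its minimum. We know of no earlier guarantee for weighting or selecting base clusterings that improves the order $1/m$ in (1) uniformly in $n$.

**Discrepancy and approximation.** For a single half-space, the exponent $\frac12+\frac1{2d}$ for the unsquared error is classical. It appears in discrepancy theory (Alexander, 1990; Matoušek, 1999) and in approximation by threshold networks (Makovoz, 1996; Siegel & Xu, 2024). Our results for $k=2$ adapt these ideas, and Lemma A.5 is a Fourier version of Alexander's lower bound.

Matoušek (2000) showed that Cartesian products of discs have essentially the same discrepancy exponent as single discs. This is the closest precedent for the fact that passing from $\mathbf 1_A$ to $\mathbf 1_A\mathbf 1_A^\top$ does not change our exponent. Lemma A.1 combines his partition theorem with hyperbolic cross truncation (Dũng et al., 2018). These works do not treat normalized CA matrices or the joint dependence on $m$ and $k$.

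**Quadrature.** Minimizing $\mathcal E$ is a kernel quadrature problem whose nodes are clusterings. Bach (2017) obtains spectral rates with signed weights and adapted sampling. Carrell et al. (2025) obtain low-rank guarantees by selecting a subset.

For positive weights on a fixed random pool, Hayakawa (2026) bounds the unsquared error by a multiple of $(\sum_{j>D}\sigma_j)^{1/2}+D/m$, where $\sigma_j$ are the kernel eigenvalues. With tails of order about $D^{-1/d}$, as here, that bound does not improve on (1). Neumayer et al. (2026) construct positive rules on random nodes, including for classes of mixed smoothness.

The principle that small widths permit good positive weights thus belongs to this literature. Lemma A.2 is the distribution-free form needed here. Its proof uses offset symmetrization (Liang et al., 2015) and a constrained Gaussian walk in the manner of Lovett & Meka (2015). The contribution of this paper is the geometric analysis of convex clusterings and the matching bounds that result from it.
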